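\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,stmaryrd}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathtt{D}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\tr}[3]{#1\xmapsto{#2}#3}
\newcommand{\lc}{\mathbin{\multimap\hspace{-8pt}\multimap}}
\newcommand{\val}[2]{\langle #1,#2\rangle}
\newcommand{\ff}[2]{#1^{\underline{#2}}}
\newcommand{\sem}[1]{\llbracket #1\rrbracket}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\supp}{supp}

\title{Agreements among Quantified and Disjunctive\\ Exchange Policies: A Decidability Dichotomy}
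\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a policy based exchange, agents publish rules saying what they give and what they want back, and a platform combines the rules into a possibly circular agreement.
Ceragioli, Degano, Galletta and Vigan\`o gave a decidable logic for such rules over a fixed set of agents, and proposed extending it with universal quantifiers and disjunction.
We study the extension in which quantifiers range over an unbounded population, rules are reusable, and an agreement must meet all requests however the givers resolve their choices.
The question is whether a rule belongs to some agreement, with no bound on the stock of resources.
We prove that this is decidable when every coalition is a single agent or consists of named agents.
If a quantified agent may form a coalition with just one other agent, the existence of a nonempty agreement is undecidable, already for one rule with two variables.
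With quantifiers alone, or disjunction alone, the problem is decidable for all coalitions.
\end{abstract}

\section{Introduction}\label{sec:intro}

Agents that trade on a digital platform often state their terms in advance and leave the platform to find trades that respect them.
Such trades may be circular: an agent gives because she will receive, and she receives only because someone else will.
Ceragioli, Degano, Galletta and Vigan\`o~\cite{CDGV} model these terms as \emph{exchange policies}, written by single agents or by coalitions.
They call \emph{agreement} an exchange that satisfies all the policies involved, and characterize the transitions labelled by agreements in a decidable contractual linear logic, CEL.

A rule of CEL names its agents and prescribes one exact exchange.
Two common kinds of statement are therefore out of reach.
One is an offer made to \emph{anybody}, when the population is not known in advance.
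The other is an offer that leaves a \emph{choice} to the giver.
Quantifiers and disjunction head the list of future work in~\cite{CDGV}, and the basic question about them is whether a platform can still tell which rules can take part in an agreement.

We answer this question for reusable rules, an unbounded population and an unbounded stock of resources.
The rules in an agreement are selected first, and all requests must then be met whatever the givers choose.
The answer depends on who may write a rule together with whom.
Call a coalition \emph{open} if it contains a quantified agent and at least one other member.

Our first result is an algorithm for policies without open coalitions (Theorem~\ref{th:dec}).
These include all policies of individual agents and of coalitions of named agents, with any number of quantifiers and any finite choices in offers and requests.
The algorithm is exact: resources are indivisible and no safety margin is assumed.

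Our second result is that any one shape of open coalition, added to the rules of individuals, makes the problem undecidable (Theorem~\ref{th:undec} and Corollary~\ref{cor:dich}).
A single rule with two variables suffices, and the number of agents in the smallest nonempty agreement has no computable bound.
This does not follow from the undecidability of linear logic with disjunction~\cite{LMSS,Kanovich}, where a proof simulates a run from an initial state to a final one.
Our problem has no states and no order of execution, and it is decidable for every fixed population.
We instead encode a run in a probability distribution of valuations over the population.

Both results rest on a characterization of agreements, up to repetition, by additive valuations (Theorem~\ref{th:dual}).
In~\cite{CDGV} valuations tell whether an agreement is beneficial. Here they also tell whether one exists.

Section~\ref{sec:ex} gives examples.
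Section~\ref{sec:model} defines the policies and relates them to the logic and to valuations.
Section~\ref{sec:dec} presents the algorithm and Section~\ref{sec:undec} treats open coalitions.
Sections~\ref{sec:rel} and~\ref{sec:concl} discuss related work and open questions.
All proofs are in the appendices.

\section{Working examples}\label{sec:ex}

A dealer Dora, written $\D$, trades fruit with an unlimited number of customers.
A disjunction in an offer is resolved by whoever makes the offer.
A disjunction in a request lists the outcomes that are acceptable.

\begin{example}\label{ex:choice}
Dora gives any customer an apple or a pear in return for a coin.
If customers pay a coin for an apple or a pear, one instance of each rule forms an agreement.
If they insist on an apple, there is no nonempty agreement, since Dora may always choose pears.
\end{example}

When choices are present, repeating the same rules can help.

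\begin{example}\label{ex:holes}
For a coin, Dora delivers between $0$ and $4$ apples.
A customer pays a coin for $0$, $1$, $3$ or $4$ apples.
One instance of each rule is not an agreement, because Dora may deliver $2$.
Two instances of each are, because every number from $0$ to $8$ is a sum of two acceptable ones.
If the customer accepts $0$, $2$ or $4$ apples instead, no number of repetitions is enough.
\end{example}

Adding agents can help too, even beyond the number of variables in the rules.

\begin{example}\label{ex:open}
Dora gives apples away, and pairs of customers want to be treated equally. For all distinct $x_1,x_2$:
\begin{description}
\item[D1] Dora gives one apple, to $x_1$ or to $x_2$;
\item[D2] Dora gives one apple to $x_1$;
\item[E] the coalition $\{x_1,x_2\}$ accepts one apple each, or nothing.
\end{description}
With two customers, \textbf{D1} cannot be used: they must receive equal amounts, and Dora's choice changes the difference.
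With three customers $a,b,c$ it can.
Take \textbf{D1} for $a,b$, take \textbf{D2} for $c$, and take \textbf{E} for $a,c$ and for $b,c$.
Whatever Dora chooses, one pair gets an apple each and the other gets nothing.
The coalition in \textbf{E} is open.
\end{example}

\section{Quantified and Disjunctive Policies}\label{sec:model}

\subsection{Exchange Policies}

Fix a finite set of resources and a finite set $K$ of \emph{named} agents.
There are also \emph{anonymous} agents $1,2,3,\dots$, and we write $[N]=\{1,\dots,N\}$.
As in~\cite{CDGV}, a \emph{transfer} $\tr{a}{r}{b}$ moves a unit of resource $r$ from a giver $a$ to a receiver $b\neq a$, and an \emph{exchange} is a finite multiset of transfers.
We view exchanges as vectors of natural numbers.
A \emph{menu} is a finite nonempty set of exchanges.
For sets of vectors we write $X+Y=\{x+y\mid x\in X,\,y\in Y\}$, and $tX$ is the sum of $t$ copies of $X$, with $0X=\{0\}$.

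\begin{definition}[Rules and Policies]
A \emph{rule} has the form
\[
\forall x_1\dots x_m.\ C:\ O\triangleleft R .
\]
The \emph{coalition} $C$ is a nonempty subset of $K\cup\{x_1,\dots,x_m\}$.
The \emph{offer} $O$ and the \emph{request} $R$ are menus over $K\cup\{x_1,\dots,x_m\}$.
All givers in $O$ and all receivers in $R$ belong to $C$.
An \emph{instance} of the rule replaces the variables by distinct anonymous agents.
A \emph{policy} is a finite set of rules, possibly of different coalitions.
A coalition is \emph{open} if it contains a variable and at least one other member.
\end{definition}

A rule whose variables may coincide, or denote named agents, expands into finitely many rules of this form. The expansion creates no new open coalitions.

\begin{definition}[Agreement]
For a finite multiset $P$ of instances, let $O(P)$ be the sum of their offers and $R(P)$ the sum of their requests.
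Then $P$ is an \emph{agreement} if $O(P)\subseteq R(P)$.
A rule is \emph{usable} if one of its instances belongs to an agreement.
\end{definition}

Thus, however the offers are resolved, the resulting exchange can be divided so as to meet every request, with no transfer counted twice.
When all menus are singletons, the condition says that the offers and the requests add up to the same exchange, which is the definition of~\cite{CDGV}.
As there, being an agreement does not depend on the current allocation.
An agreement can be carried out from any allocation in which the givers own what they offer.

Unions and renamings of agreements are agreements, so we may look for symmetric ones.
Let the rules be $\rho_1,\dots,\rho_\ell$.
By adding unused variables, assume that they all have the variables $x_1,\dots,x_m$ with $m\ge1$.
For $n\in\N^\ell$ and $N\ge m$, let $P(n,N)$ contain, for every $i$ and every injection $\pi\colon[m]\to[N]$, exactly $n_i$ copies of the instance of $\rho_i$ with $x_j=\pi(j)$.

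\begin{lemma}\label{lem:sym}
The rule $\rho_i$ is usable if and only if some $P(n,N)$ with $n_i>0$ is an agreement.
\end{lemma}

\subsection{Policies and Provability}

CEL writes a transfer as $r@a\multimap r@b$, and a promise of $\delta'$ in return for $\delta$ as $\delta\lc\delta'$.
Add the disjunction $\oplus$ of linear logic, with its standard rules, to the formulas for exchanges:
\[
\delta::= I\mid r@a\multimap r@b\mid\delta\otimes\delta\mid\delta\oplus\delta .
\]
Each formula denotes a menu $\sem\delta$.
The unit $I$ denotes $\{0\}$, a transfer denotes the corresponding singleton, $\otimes$ denotes sum and $\oplus$ denotes union.
Every menu arises in this way, so a rule is a formula $!\,\forall x_1\dots x_m\,(\delta\lc\delta')$ with $\sem\delta=R$ and $\sem{\delta'}=O$.

To use contracts, a CEL proof merges them into one, by tensoring their requests and their offers.
It then discharges the merged contract $\delta\lc\delta'$ by proving $\delta'\vdash\delta$ and $\delta\vdash\delta'$.
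Without $\oplus$ these two premises are equivalent.
With $\oplus$ we keep only the first, which says that the offers entail the requests, as in PCL~\cite{BZ}.
The second would prevent an offer of an apple from meeting a request for an apple or a pear.

\begin{proposition}\label{prop:logic}
The sequent $\delta'\vdash\delta$ is provable from the axiom and the rules for $I,\otimes,\oplus$ if and only if $\sem{\delta'}\subseteq\sem\delta$.
Hence the contract obtained by merging a nonempty multiset $P$ of instances can be discharged if and only if $P$ is an agreement.
\end{proposition}

\subsection{Policies and Valuation Functions}

A \emph{valuation} $h$ gives a real weight to each transfer, and the value $h\cdot x$ to an exchange $x$.
For a finite nonempty set $X$ of integer vectors, put
\[
\val hX=\max_{x\in X}h\cdot x,\qquad X^h=\{x\in X\mid h\cdot x=\val hX\}.
\]
Let $M_h(X)$ be the additive monoid generated by the differences $x-x^*$ with $x\in X$ and $x^*\in X^h$.
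It records the possible deviations from a best choice.
Since $(X+Y)^h=X^h+Y^h$, we have
\begin{equation}\label{eq:add}
\val h{X+Y}=\val hX+\val hY,\qquad M_h(X+Y)=M_h(X)+M_h(Y).
\end{equation}

\begin{theorem}[Agreements and valuations]\label{th:dual}
Let $A,B\subseteq\Z^d$ be finite and nonempty.
Then $tA\subseteq tB$ for some $t\ge1$ if and only if both of the following hold:
\begin{description}
\item[(V1)] $\val hA\le\val hB$ for every $h\in\R^d$;
\item[(V2)] $M_h(A)\subseteq M_h(B)$ for every $h$ that is \emph{tight}, i.e.\ has $\val hA=\val hB$.
\end{description}
\end{theorem}

With $A=O(P)$ and $B=R(P)$, the theorem tells when some number of copies of $P$ is an agreement.
We call $\val h{R(P)}-\val h{O(P)}$ the \emph{surplus} of $P$ under $h$.
By~\eqref{eq:add} it is the sum of the surpluses of the instances.
Condition (V2) accounts for indivisibility. It is the one that fails, at $h=0$, at the end of Example~\ref{ex:holes}.

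\section{Deciding Agreements}\label{sec:dec}

Until Theorem~\ref{th:dec}, the policy has no open coalitions.
After renaming variables, each coalition is either $\{x_1\}$ or a subset of $K$.
We first simplify the inclusion to be checked, and then treat (V1) and (V2) in turn, for all population sizes at once.

\subsection{Forgetting the Receivers}

Regard $K$ as one \emph{party}, numbered $0$, and each anonymous agent as a party of her own.
Let $\pr_b$ restrict an exchange to the transfers received by party $b$.
Let $\psi$ replace every anonymous receiver by a symbol $*$.
It maps exchanges over $K\cup[N]$ into $\Z^{d_0}\times(\Z^d)^N$, where \emph{block} $a\in\{0,\dots,N\}$ lists the transfers given by party $a$.
The dimensions $d_0$ and $d$ do not depend on $N$.

Let $O_i$ and $R_i$ be the offer and request of $\rho_i$, with $x_j$ read as agent $j$, and put
\[
A_i=\sum_{b=0}^m\psi(\pr_bO_i),\qquad B_i=\sum_{b=0}^m\psi(\pr_bR_i).
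\]
Each $A_i$ lies in a single block, either $0$ or $1$.
An injection $\pi\colon[m]\to[N]$ acts by fixing block $0$ and moving block $j$ to block $\pi(j)$.
With $\pi$ ranging over all such injections, let
\[
A(n,N)=\sum_{i,\pi}n_i\,(\pi A_i),\qquad B(n,N)=\sum_{i,\pi}n_i\,(\pi B_i).
\]
Call $(n,N)$ a \emph{solution} if $A(n,N)\subseteq B(n,N)$.

\begin{lemma}\label{lem:star}
If $P(n,N)$ is an agreement, then $(n,N)$ is a solution.
If $(n,N)$ is a solution, then $P((N+1-m)n,\,N+1)$ is an agreement.
\end{lemma}

So $\rho_i$ is usable exactly when some solution has $n_i>0$.
Also, if $(n,N)$ is a solution and $N'\ge N$, then $(tn,N')$ is a solution for some $t\ge1$.

\subsection{Nonnegative Surplus}

For real $n\in\R_{\ge0}^\ell$ and a valuation $h=(h_0,\dots,h_N)$, split into blocks, define
\begin{align*}
g_n(h_0;y_1,\dots,y_m)&=\sum_i n_i\big(\val{(h_0,y_1,\dots,y_m)}{B_i}-\val{(h_0,y_1,\dots,y_m)}{A_i}\big),\\
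S_N(n,h)&=\sum_\pi g_n(h_0;h_{\pi(1)},\dots,h_{\pi(m)}).
\end{align*}
For integer $n$ we have $S_N(n,h)=\val h{B(n,N)}-\val h{A(n,N)}$.
Say that $n$ is \emph{viable at} $N\ge m$ if $S_N(n,h)\ge0$ for all $h$.
Write $h^{-a}$ for $h$ with block $a$ deleted.
An injection into $[N+1]$ misses $N+1-m$ agents, so
\begin{equation}\label{eq:delete}
(N+1-m)\,S_{N+1}(n,h)=\sum_{a=1}^{N+1}S_N(n,h^{-a}).
\end{equation}
Viability at $N$ therefore implies viability at $N+1$.
Since $S_N$ is linear in $n$, the vectors that are viable at some $N$ form a convex cone $\V$.

Choose one element from each $A_i$ that lies in block $1$.
The vectors $y\in\R^d$ for which all chosen elements are maximal form a convex cone.
Let $k$ be the number of possible choices.
The $k$ cones cover $\R^d$, and the \emph{type} of $y$ is the first cone containing it.
Agents of the same type can be given the same valuation.

\begin{lemma}\label{lem:avg}
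Let $G\subseteq[N]$ be a nonempty set of agents whose blocks $h_a$ have the same type, and let $\bar h$ replace these blocks by their mean.
Then $S_N(n,\bar h)\le S_N(n,h)$.
If moreover $n$ is an integer vector viable at $N$ and $S_N(n,h)=0$, then $S_N(n,\bar h)=0$ and $M_{\bar h}(B(n,N))\subseteq M_h(B(n,N))$.
\end{lemma}

It is thus enough to consider valuations with at most $k$ different anonymous blocks.
The surplus is then a polynomial in the numbers $z_1,\dots,z_k$ of agents that have them.
Nonnegativity of polynomials on the natural numbers is undecidable in general, but ours have a special form.
Write $\ff{t}{a}=t(t-1)\cdots(t-a+1)$, and for vectors write $\ff z\alpha=\prod_j\ff{z_j}{\alpha_j}$ and $|z|=\sum_jz_j$.
For $\lambda\in\R^k_{\ge0}$, let $\Pi_\lambda$ be a vector of independent Poisson variables with means $\lambda_j$.

\begin{lemma}\label{lem:polya}
Let $\mathcal P$ be any set of real polynomials of the form $p(z)=\sum_{|\alpha|=m}p_\alpha\ff z\alpha$ in $k$ variables.
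The following are equivalent.
\begin{enumerate}
\item[(a)] There is $N$ such that $p(z)\ge0$ for all $p\in\mathcal P$ and all $z\in\N^k$ with $|z|\ge N$.
\item[(b)] There is $H\ge0$ such that $\E\,p(c+\Pi_\lambda)\ge0$ for all $p\in\mathcal P$, all $c\in\{0,\dots,m\}^k$ and all $\lambda\in\R_{\ge0}^k$ with $|\lambda|\ge H$.
\end{enumerate}
\end{lemma}

In (b) the expectation is a polynomial in $\lambda$ and the range of $c$ is finite.
The lemma thus replaces quantifiers over integers by quantifiers over reals.

For $J\subseteq[\ell]$, let $\V_J$ consist of the vectors of $\V$ with support in $J$.
An integer vector $n^*\in\V_J$ is \emph{generic for $J$} if, for every integer $n\in\V_J$, some $L\in\N$ has $Ln^*-n\in\V$.
In particular $\supp n\subseteq\supp n^*$.

\begin{lemma}\label{lem:cone}
One can compute a first-order definition of $\V$ in the ordered field of reals, and a generic vector for each $J$.
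\end{lemma}

\subsection{Indivisible Resources}

Fix $J$ and a generic $n^*$.
We show that a failure of (V2) in all large populations is witnessed by a valuation that singles out one agent.

For $\eta=(h_0,y,y')$, let $\eta^N=(h_0,y,y',\dots,y')$, with $N$ anonymous blocks.
An injection either misses agent $1$ or sends one of the $m$ variables to her, so a rule sees one of $m+1$ valuations.
Let $G_0(\eta)$ be the value of $g_{n^*}$ in the first case, and $G_1(\eta)$ the sum of its values in the other $m$ cases. Then
\begin{equation}\label{eq:eta}
S_N(n^*,\eta^N)=\ff{(N-1)}{m}\,G_0(\eta)+\ff{(N-1)}{m-1}\,G_1(\eta).
\end{equation}
The \emph{pattern} of $\eta$ records the maximal elements of every $B_i$ under each of these $m+1$ valuations.
By~\eqref{eq:add}, the monoid $M_{\eta^N}(B(n^*,N))$ depends only on $N$ and the pattern.
It grows with $N$, when vectors are padded with zero blocks. Let $M_\eta$ be the union over all $N$.

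\begin{definition}[Obstruction]
An index $i\in\supp n^*$ is \emph{obstructed} if there are $\eta$ with $G_0(\eta)=G_1(\eta)=0$, and elements $a,a^*\in A_i$ with $a^*$ maximal under $\eta^m$, such that $a-a^*\notin M_\eta$.
\end{definition}

\begin{lemma}\label{lem:obs}
Let $n^*$ be generic for $J$.
\begin{enumerate}
\item It is decidable whether an index is obstructed.
\item If $i$ is obstructed, every solution $(n,N)$ with $\supp n\subseteq J$ has $n_i=0$.
\item If no index is obstructed, then $(tn^*,N)$ is a solution for some $t\ge1$ and some $N$.
\end{enumerate}
\end{lemma}

The algorithm starts from $J=[\ell]$ and computes a generic $n^*$.
If some index is obstructed, it removes that index from $J$ and repeats.
Otherwise it returns $\supp n^*$.

\begin{theorem}[Decidability]\label{th:dec}
The set of usable rules of a policy without open coalitions is computable.
\end{theorem}

Open coalitions are harmless if either of the two extensions is absent.

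\begin{proposition}\label{prop:easy}
With arbitrary coalitions, usability is decidable if every rule has at most one variable.
It is decidable in polynomial time, for any number of variables, if all menus are singletons.
\end{proposition}

\section{Extending policies with open coalitions}\label{sec:undec}

Lemma~\ref{lem:avg} works because the value of the offers is a sum of functions of one block each.
With open coalitions, offers and requests can both link the same two agents, as in Example~\ref{ex:open}.
The surplus can then be an essentially arbitrary piecewise linear function of their valuations.

A \emph{term} is a function built from real variables by addition, multiplication by rationals, $\max$ and $\min$.
Terms are positively homogeneous and have computable Lipschitz constants.

\begin{lemma}\label{lem:terms}
From a term $f$ on $\R^e$ one can compute an integer $c\ge1$ and finite nonempty $A,B\subseteq\N^e$ such that $cf(h)=\val hB-\val hA$ for all $h$, and $B$ contains a translate of $\{0,1\}^e$.
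\end{lemma}

Fix a deterministic two-counter machine whose halting problem, on given initial counter values, is complete for the recursively enumerable sets~\cite{Minsky}.
We read the valuation attached to an agent as a configuration of the machine with a time stamp.
A term measures how far the population is from one in which half of the agents carry the first configuration of the run, a quarter the second, and so on.
It also adds a positive amount for agents carrying a halting configuration.
Its mean can therefore vanish only if the run never halts.

\begin{lemma}\label{lem:kernel}
There is a fixed $d$ such that, from an input of the machine, one can compute a term $f$ on $\R^d\times\R^d$ with the following properties.
\begin{enumerate}
\item If the machine halts, there is $N\ge2$ such that $\sum_{a\ne b}f(y_a,y_b)>0$ for all $y_1,\dots,y_N\in\R^d$ that are not all zero.
\item If it does not halt, there are a bounded random vector $Y$ and a point $w_0$ such that $\Pr(Y=w_0)>0$, $f(w_0,w_0)>0$, and $\E f(Y,Y')=0$ for an independent copy $Y'$ of $Y$.
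\end{enumerate}
\end{lemma}

In the first case Theorem~\ref{th:dual} provides an agreement among $N$ anonymous agents.
In the second, random valuations refute every candidate, whatever its size.

\begin{theorem}[Undecidability]\label{th:undec}
The existence of a nonempty agreement is complete for the recursively enumerable sets.
This holds with one named agent $\D$, two variables and a fixed set of resources, in each of the following cases:
\begin{enumerate}
\item[(a)] the policy is a single rule, of the coalition $\{\D,x_1\}$;
\item[(b)] the policy has two rules, of the coalitions $\{\D\}$ and $\{x_1,x_2\}$.
\end{enumerate}
\end{theorem}

By Proposition~\ref{prop:easy}, two variables are necessary.
Define the \emph{shape} of a coalition as the pair formed by its number of named members and its number of variables.

\begin{corollary}[Dichotomy]\label{cor:dich}
Fix a set of shapes that includes both shapes of singletons.
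Usability is decidable for the policies whose coalitions have these shapes if and only if none of the shapes is open.
If one is open, no computable function of the policy bounds the number of agents needed for a nonempty agreement, when one exists.
\end{corollary}

\section{Related Work}\label{sec:rel}

\paragraph{Logics for exchanges and contracts}
The model and the logic that we extend are those of Ceragioli et al.~\cite{CDGV}, whose contractual implication is a linear form of that of Bartoletti and Zunino~\cite{BZ}.
Their decision procedure uses a Hilbert basis of a finite linear system, and so needs finitely many rule instances with exact offers.
It decides transitions between given allocations, whereas we ask for an agreement without fixing an allocation.
The logic in their later paper~\cite{CDGV2} also leaves out disjunction.
Porello and Endriss~\cite{PE} represent valuations and multilateral deals in linear logic.
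Disjunction makes linear logic undecidable, even for Horn formulas~\cite{LMSS,Kanovich}.
In those reductions the prover selects new rules after each branching, while our agreements are fixed before any choice is made.

\paragraph{Linear systems over unbounded populations}
Hofman, Leroux and Totzke~\cite{HLT} decide whether a vector indexed by data values is a sum of renamings of given vectors. We use their algorithm in Lemma~\ref{lem:obs}.
Ghosh, Hofman and Lasota~\cite{GHL} prove that orbit-finite linear programming is decidable and that its integer version is not.
The symmetrization in Lemma~\ref{lem:sym} is taken from this line of work, and decidability for singleton menus is essentially an instance of their results.
Those problems ask for one combination of vectors.
Ours asks for a combination of sets that works for every choice in the offers.

\paragraph{Sumsets and positivity}
The proof of Theorem~\ref{th:dual} is in the spirit of Khovanskii's analysis of iterated sumsets~\cite{Khovanskii}.
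For a single polynomial, condition (a) of Lemma~\ref{lem:polya} says that $(\sum_j\xi_j)^t\sum_\alpha p_\alpha\xi^\alpha$ has nonnegative coefficients for large $t$.
This is the subject of P\'olya's theorem with zeros, and characterizations were given by Handelman~\cite{Handelman} and by Castle, Powers and Reznick~\cite{CPR}.
We need one threshold for an infinite family of polynomials, which Lemma~\ref{lem:polya} provides.

Inequalities that must hold in all sizes are undecidable for graph densities~\cite{HN} and for symmetric functions~\cite{DS}.
There a finite object refutes the property, whereas here a finite agreement establishes it.
Lemma~\ref{lem:kernel} combines two known devices: simulating a machine by a piecewise linear map~\cite{KCG}, and comparing distributions by Cram\'er's squared distance between distribution functions (see~\cite{SR}).
Lemma~\ref{lem:terms} is the standard representation of a piecewise linear function as a difference of convex ones.

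\section{Conclusions and future work}\label{sec:concl}

We extended exchange policies with quantifiers over an unbounded population and with choices, and determined for which shapes of coalitions one can decide whether a rule belongs to an agreement.
Individuals and named coalitions may use both extensions freely.
Once a quantified agent can join a coalition with someone else, no algorithm exists.

We have not determined the complexity of the decidable case.
We also leave open the variants with a prescribed initial allocation, with rules that can be used only once, and with negation.
In these variants a union of agreements need not be admissible, so Lemma~\ref{lem:sym} no longer applies.

\appendix

\section{Agreements and Valuations}

\begin{proof}[Proof of Lemma~\ref{lem:sym}]
One direction is immediate.
For the other, let $P$ be an agreement with $n_i$ instances of each $\rho_i$, all over $K\cup[N]$.
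The union of its images under all permutations of $[N]$ is an agreement, and equals $P((N-m)!\,n,\,N)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:logic}]
Interpret a context as the sum of its menus.
The axiom satisfies, and every rule preserves, inclusion of the left side in the right side.
Conversely, suppose $\sem{\delta'}\subseteq\sem\delta$.
Apply left rules upwards from $\delta'\vdash\delta$ until each context is a multiset $x$ of transfers.
Then $x\in\sem{\delta'}\subseteq\sem\delta$.
By induction on $\delta$, the axiom and the right rules prove $x\vdash\delta$ whenever $x\in\sem\delta$.
Finally, the two sides of the contract obtained by merging $P$ denote $R(P)$ and $O(P)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dual}]
Suppose $tA\subseteq tB$. Then (V1) follows from~\eqref{eq:add}.
Let $h$ be tight, $a\in A$ and $a^*\in A^h$.
Write
\[
ta^*=\sum_{j=1}^tb_j^*,\qquad (t-1)a^*+a=\sum_{j=1}^tb_j,\qquad b_j^*,b_j\in B.
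\]
Tightness forces every $b_j^*$ to lie in $B^h$.
So $a-a^*=\sum_j(b_j-b_j^*)\in M_h(B)$, which gives (V2).

Conversely, assume (V1) and (V2).
By (V1), every $a\in A$ is a convex combination of $B$, and the coefficients can be taken rational.
Hence there is $p\ge1$ with $pa\in pB$ for all $a\in A$.

Fix $a\in A$ and $c\in\{0,\dots,p-1\}^A$, and let $v=\sum_{a'\in A}c_{a'}(a'-a)$.
We claim that
\begin{equation}\label{eq:absorb}
qa+v\in qB\quad\text{for all sufficiently large multiples $q$ of $p$.}
\end{equation}
Take the face of the convex hull of $B$ that has $a$ in its relative interior, and let $h$ expose it ($h=0$ for the whole polytope).
By (V1), $h$ is tight and $a\in A^h$.
By (V2), $v=\sum_{j=1}^s(b_j-b_j^*)$ with $b_j\in B$ and $b_j^*\in B^h$.
The point $a$ is a convex combination of $B^h$ with all coefficients positive and rational.
So, for some multiple $q$ of $p$, the vector $qa$ is a sum of $q$ elements of $B^h$ in which each element occurs at least $s$ times.
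Replacing an occurrence of $b_j^*$ by $b_j$, for each $j$, gives $qa+v\in qB$.
Adding copies of $pa$ proves~\eqref{eq:absorb}.

Let $Q$ be a threshold in~\eqref{eq:absorb} for all of the finitely many pairs $(a,c)$.
Let $t\ge|A|(Q+p)$ be a multiple of $p$.
An element of $tA$ is $\sum_{a'}u_{a'}a'$ with $u\in\N^A$ and $|u|=t$.
Write $u=c+pw$ with $c$ as above, so that $p$ divides $|c|$.
Some $a$ has $u_a\ge Q+p$, and hence $pw_a\ge Q$. Then
\[
\sum_{a'}u_{a'}a'=\big((|c|+pw_a)\,a+v\big)+\sum_{a'\ne a}w_{a'}\,(pa')\in tB.\qedhere
\]
\end{proof}

\section{Decidability}

Besides effective quantifier elimination over the reals, we use two published results.
\begin{description}
\item[(F1)] Given a quantifier-free definition with rational coefficients of a convex semialgebraic set, one can decide whether the set has a rational point, and find one if so (\cite[Theorem~1.1]{SZ}; see also~\cite{KP}).
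\item[(F2)] Consider finitely supported functions from a countably infinite set to $\Z^e$. Given finitely many such functions and a target, one can decide whether the target is a finite sum of images of the given functions under permutations of the domain, repetitions allowed (\cite[Corollary~8]{HLT}).
\end{description}

\subsection{Forgetting the Receivers}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
Each request is received by a single party, so $R(P)=\sum_b\pr_bR(P)$ for every $P$.
Also $O(P)\subseteq\sum_b\pr_bO(P)$.
Therefore $P$ is an agreement if and only if
\begin{equation}\label{eq:party}
\pr_bO(P)\subseteq\pr_bR(P)\quad\text{for every party }b.
\end{equation}
For $P=P(n,N)$ we have $A(n,N)=\sum_b\psi(\pr_bO(P))$ and $B(n,N)=\sum_b\psi(\pr_bR(P))$.
This proves the first claim.

Now let $(n,N)$ be a solution, and let $P'=P((N+1-m)n,N+1)$.
Projecting $A(n,N)\subseteq B(n,N)$ on the coordinates with a named receiver gives~\eqref{eq:party} for $P(n,N)$ and $b=0$.
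The multiset $P'$ is the union of the copies of $P(n,N)$ placed on the $N$-element subsets of $[N+1]$.
So~\eqref{eq:party} holds for $P'$ and $b=0$.

By symmetry it remains to treat $b=N+1$.
Grouping the instances by the variable that is sent to $b$, we get
\[
\psi(\pr_bO(P'))=\sum_i\sum_{j=1}^m\ \sum_{\pi'}\ (N+1-m)\,n_i\,\big(\pi'\psi(\pr_jO_i)\big),
\]
where $\pi'$ ranges over the injections $[m]\setminus\{j\}\to[N]$.
This makes sense because nobody transfers to herself, so $\psi(\pr_jO_i)$ is zero on block $j$.
Each $\pi'$ has exactly $N+1-m$ extensions to an injection $[m]\to[N]$.
Hence the right side is the projection of $A(n,N)$ on the coordinates with receiver $*$.
In the same way, $\psi(\pr_bR(P'))$ is that projection of $B(n,N)$.
Since $\psi$ is injective on exchanges received by $b$, we obtain~\eqref{eq:party}.
\end{proof}

\subsection{Nonnegative Surplus}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
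Write $S_N(n,h)=\beta(h)-\alpha(h)$, where
\[
\beta(h)=\sum_{i,\pi}n_i\val h{\pi B_i},\qquad \alpha(h)=\sum_{i,\pi}n_i\val h{\pi A_i}.
\]
Each $A_i$ lies in one block, so $\alpha(h)=u_0(h_0)+\sum_{a=1}^Nu(h_a)$, where $u$ is linear on each of the $k$ cones.
Thus $\alpha(\bar h)=\alpha(h)$.
The function $\beta$ is convex and invariant under permutations of the anonymous blocks.
The valuation $\bar h$ is the mean of the images $\sigma h$ under the permutations $\sigma$ of $G$.
So $\beta(\bar h)\le\beta(h)$.

Under the further assumptions, viability gives $S_N(n,\bar h)=0$.
Hence $\beta(\bar h)=\beta(\sigma h)$ for every $\sigma$.
If $b\in B(n,N)$ is maximal under $\bar h$, the numbers $\sigma h\cdot b$ are at most $\beta(h)$ and have mean $\beta(h)$.
So $b$ is also maximal under $h$.
The inclusion of monoids follows from their definition.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:polya}]
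(a)$\Rightarrow$(b).
Fix $p$, $c$ and $\lambda\neq0$.
The total $|\Pi_\lambda|$ is Poisson with mean $|\lambda|$.
Conditionally on $|\Pi_\lambda|=t$, the vector $\Pi_\lambda$ is multinomial, and its factorial moment of order $\alpha$ is $\ff t{|\alpha|}(\lambda/|\lambda|)^\alpha$.
Hence
\[
F(t)=\E\big[p(c+\Pi_\lambda)\ \big|\ |\Pi_\lambda|=t\big]
\]
is a polynomial in $t$ of degree at most $m$.
By (a), it is nonnegative at the integers $t\ge N$.
Lagrange interpolation gives a constant $\gamma$, depending only on $N$ and $m$, such that $|F(t)|\le\gamma\sum_{j=N}^{N+m}F(j)$ for $t=0,\dots,N-1$.
Therefore
\[
\E\,p(c+\Pi_\lambda)\ \ge\ \sum_{j=N}^{N+m}\big(\Pr(|\Pi_\lambda|=j)-\gamma\Pr(|\Pi_\lambda|<N)\big)F(j).
\]
For each such $j$, the ratio $\Pr(|\Pi_\lambda|<N)/\Pr(|\Pi_\lambda|=j)$ tends to $0$ as $|\lambda|\to\infty$.
So (b) holds, with $H$ depending only on $N$ and $m$.

(b)$\Rightarrow$(a).
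Let $z\in\N^k$ with $|z|\ge H+k$, and put $\theta=(H+k)/|z|$.
Let $Z_1,\dots,Z_k$ be independent, with $Z_j$ binomial with parameters $z_j$ and $\theta$.
Since $\E\ff Z\alpha=\theta^{|\alpha|}\ff z\alpha$, we have $\E\,p(Z)=\theta^mp(z)$.
Put $\lambda_j=\max(0,\theta z_j-\frac12)$, so that $|\lambda|\ge H$.

We claim that if $\theta$ is below a positive bound depending only on $H,k,m$, then for each $j$ there is a random variable $U_j$ with values in $\{0,\dots,m\}$ and the following property.
The sum of $U_j$ and an independent Poisson variable of mean $\lambda_j$ has the same factorial moments as $Z_j$ up to order $m$.
Given the claim, take all these variables independent. Then (b) yields
\[
\theta^mp(z)=\E\,p(Z)=\E\,p(U+\Pi_\lambda)\ge0
\]
for all $p\in\mathcal P$, which proves (a).

To prove the claim, let $Q(s)=\sum_{i=0}^mf_is^i/i!$ be the Taylor polynomial of order $m$ of $(1+\theta s)^{z_j}e^{-\lambda_js}$.
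We first check that
\begin{equation}\label{eq:mono}
1=f_0\ge f_1\ge\dots\ge f_m\ge0.
\end{equation}
If $\lambda_j=0$, then $f_i=\theta^i\ff{z_j}i$ and $\theta z_j\le\frac12$, so~\eqref{eq:mono} holds.
Otherwise the function equals
\[
\exp\Big(\frac s2+\sum_{i\ge2}\frac{(-1)^{i-1}}{i}\,z_j\theta^is^i\Big),
\]
and $z_j\theta^i\le(H+k)\theta$ for $i\ge2$.
So $f_i\to2^{-i}$ as $\theta\to0$, uniformly in $z$, and~\eqref{eq:mono} holds for small $\theta$.

The coefficient of $w^r$ in $Q(w-1)$ is
\[
\frac1{r!}\sum_{i=r}^m(-1)^{i-r}\frac{f_i}{(i-r)!}.
\]
By~\eqref{eq:mono} this alternating sum is nonnegative.
The coefficients add up to $Q(0)=1$, so they are the law of a variable $U_j$ on $\{0,\dots,m\}$ with $\E(1+s)^{U_j}=Q(s)$.
Adding the Poisson variable multiplies this generating function of factorial moments by $e^{\lambda_js}$.
The product agrees up to order $m$ with $(1+\theta s)^{z_j}=\E(1+s)^{Z_j}$, as claimed.
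\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
For $n\in\R^\ell_{\ge0}$, let $\mathcal P_n$ consist of the polynomials
\[
p(z)=\sum_{\mathbf j\in[k]^m}g_n(h_0;y_{j_1},\dots,y_{j_m})\,\ff z{\alpha(\mathbf j)},
\]
one for each choice of $h_0,y_1,\dots,y_k$.
Here $\alpha(\mathbf j)\in\N^k$ counts the occurrences of each index in $\mathbf j$.
If the anonymous blocks of $h$ consist of $z_j$ copies of $y_j$ for each $j$, then $S_{|z|}(n,h)=p(z)$.
Applying Lemma~\ref{lem:avg} to the agents of each type in turn shows that $n$ is viable at $N$ if and only if $p(z)\ge0$ for all $p\in\mathcal P_n$ and $|z|=N$.
By~\eqref{eq:delete}, $n\in\V$ if and only if $\mathcal P_n$ satisfies (a) of Lemma~\ref{lem:polya}, and hence if and only if it satisfies (b).
We have
\[
\E\,\ff{(c+\Pi_\lambda)}{\alpha}=\prod_{j=1}^k\sum_{i=0}^{\alpha_j}\binom{\alpha_j}{i}\ff{c_j}{i}\,\lambda_j^{\alpha_j-i},
\]
and $g_n$ is built from $n$ and finitely many maxima of linear forms.
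So (b) is a computable first-order formula over the reals with free variables $n$.

The cone $\V_J$ is thus convex and semialgebraic.
We construct linearly independent integer vectors $v_1,v_2,\dots$ in it.
Given those found so far, compute rational linear forms whose common kernel is their span.
For each such form $\phi$, apply (F1) to $\V_J\cap\{\phi>0\}$ and to $\V_J\cap\{\phi<0\}$.
If a rational point is found, add a positive integer multiple of it with integer entries to the list.
After at most $\ell$ additions none is found, and every integer $n\in\V_J$ is a linear combination $\sum_jc_jv_j$.
Put $n^*=\sum_jv_j$.
If $L\ge c_j$ for all $j$, then $Ln^*-n=\sum_j(L-c_j)v_j\in\V$.
\end{proof}

\subsection{Indivisible Resources}

\begin{proof}[Proof of Lemma~\ref{lem:obs}]
(1) There are finitely many choices of a pattern and of $a,a^*\in A_i$.
For each, a sentence of linear real arithmetic says that some $\eta$ has this pattern, satisfies $G_0(\eta)=G_1(\eta)=0$ and makes $a^*$ maximal.
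It remains to decide, from the pattern, whether $a-a^*\in M_\eta$.

The monoid $M_\eta$ is generated by the finitely many generators that arise for $N=m+1$, and by their images under permutations of the blocks $2,3,\dots$.
Use $\{2,3,\dots\}$ as the domain in (F2), and give each of its elements $d_0+d$ extra coordinates.
In the generators and in the target, store the contents of blocks $0$ and $1$ in the extra coordinates of element $2$.
For each extra coordinate, add a generator that is $1$ in that coordinate of element $2$, is $-1$ in that coordinate of element $3$, and is $0$ elsewhere.
These generators redistribute the extra coordinates freely while preserving their totals.
So (F2) decides membership in $M_\eta$.

(2) Let $\eta,a,a^*$ witness that $i$ is obstructed, and suppose that a solution $(n,N)$ has $\supp n\subseteq J$ and $n_i>0$.
Then $n\in\V_J$, so $Ln^*-n\in\V$ for some $L$.
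Choose $N'\ge N$ at which $Ln^*-n$ is viable.
By Lemma~\ref{lem:star}, some $(tn,N')$ with $t\ge1$ is a solution.
By Theorem~\ref{th:dual}, the sets $A(n,N')$ and $B(n,N')$ satisfy (V1) and (V2).
For $h=\eta^{N'}$, equation~\eqref{eq:eta} gives
\[
0=L\,S_{N'}(n^*,h)=S_{N'}(n,h)+S_{N'}(Ln^*-n,h).
\]
Both summands are nonnegative, so $h$ is tight for $A(n,N')$ and $B(n,N')$.
Using $n_i>0$, then (V2), and then $\supp n\subseteq\supp n^*$, we get
\[
a-a^*\in M_h(A(n,N'))\subseteq M_h(B(n,N'))\subseteq M_h(B(n^*,N'))\subseteq M_\eta .
\]
This is a contradiction.

(3) Let $n^*$ be viable at $N_0\ge m$, and suppose that no $(tn^*,N)$ with $t\ge1$ is a solution.
Take any $N'>N_0$ and put $N=kN'$.
Condition (V1) holds for $A(n^*,N)$ and $B(n^*,N)$, so by Theorem~\ref{th:dual} condition (V2) fails at some tight $h$.
By~\eqref{eq:add}, after permuting the agents, there are $i\in\supp n^*$ and $a,a^*\in A_i$, with $a^*$ maximal under $h$, such that
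\[
a-a^*\notin M_h(B(n^*,N)).
\]
This vector lies in block $0$ or block $1$.

Among the agents $2,\dots,N$, some $N'-1$ have blocks of the same type, say $2,\dots,N'$.
Delete the agents above $N'$ one at a time.
By~\eqref{eq:delete} and viability the surplus stays zero, and by~\eqref{eq:add} the monoid can only shrink.
Now apply Lemma~\ref{lem:avg} to $G=\{2,\dots,N'\}$.
We obtain a valuation $\eta^{N'}$, with blocks $0$ and $1$ unchanged, such that
\[
S_{N'}(n^*,\eta^{N'})=0,\qquad a-a^*\notin M_{\eta^{N'}}(B(n^*,N')).
\]
Since $N'-1\ge N_0$, deleting agent $1$ also keeps the surplus zero, so $G_0(\eta)=0$.
Then $G_1(\eta)=0$ by~\eqref{eq:eta}.

The same $i,a,a^*$ and the same pattern occur for infinitely many $N'$.
For a fixed pattern the monoids increase with $N'$, so $a-a^*$ is outside their union $M_\eta$.
Hence $i$ is obstructed.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dec}]
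The steps of the algorithm are effective by Lemmas~\ref{lem:cone} and~\ref{lem:obs}(1), and it removes at most $\ell$ indices.
By Lemma~\ref{lem:obs}(2), every solution $(n,N)$ has $\supp n\subseteq J$ throughout.
As $n$ is viable, this implies $\supp n\subseteq\supp n^*$.
At termination, Lemma~\ref{lem:obs}(3) gives a solution whose support is exactly $\supp n^*$.
By Lemmas~\ref{lem:sym} and~\ref{lem:star}, these are the indices of the usable rules.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:easy}]
If every rule has at most one variable, replacing all anonymous agents by agent $1$ sends instances to instances.
It is additive on exchanges, so it preserves agreements.
We can thus treat agent $1$ as a named agent, substitute her for the variable, and apply Theorem~\ref{th:dec}.

If all menus are singletons, $P(n,N)$ is an agreement exactly when its total offer equals its total request.
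Both vectors are invariant under permutations of $[N]$, so they are equal if and only if they have the same sum on every orbit of transfers.
An orbit is given by a resource, a giver and a receiver, where anonymous agents are not distinguished.
The sum on an orbit is $\ff Nm\sum_in_ic_i$, where $c_i$ counts the transfers of that kind in the offer, respectively the request, of $\rho_i$.
We get a homogeneous linear system in $n$ that does not depend on $N$.
Linear programming decides whether it has a nonnegative solution with $n_i\ge1$, and rational solutions scale to integer ones.
\end{proof}

\section{Undecidability}

\begin{proof}[Proof of Lemma~\ref{lem:terms}]
First allow finite sets of rational vectors, and use induction on the term.
A linear form $h\cdot v$ is represented by $B=\{v\}$ and $A=\{0\}$.
Sums are represented by sums of sets, nonnegative scalars by dilation, and negation by swapping $A$ and $B$.
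For maxima use
\[
\max\big(\val hB-\val hA,\ \val h{B'}-\val h{A'}\big)=\val h{(B+A')\cup(B'+A)}-\val h{A+A'},
\]
and for minima use negation.
Then clear denominators.
Finally add to both sets a translate of $\{0,1\}^e$ with large enough entries. This does not change the difference.
\end{proof}

\subsection{Encoding a Run}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
\emph{Configurations.}
An instruction of the machine either increments a counter, or tests a counter and decrements it if it is nonzero.
The halting state loops without changing the counters.
Use coordinates $s$ and $\tau$, a coordinate $u_q$ for each state $q$, and coordinates $u_{(1)},u_{(2)}$ for the counters.
Let $d$ be their number, and let $u$ range over the state and counter coordinates.
Define a cone and a compact slice of it by
\[
W=\{w\in\R^d\mid 0\le u\le\tau\le s\text{ for all }u\},\qquad X=\{w\in W\mid s=1\}.
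\]
If the configuration at time $t$ is $(q,c_1,c_2)$, its code $w_t\in X$ has
\[
\tau=4^{-t},\qquad u_q=\tau,\qquad u_{q'}=0\ \ (q'\ne q),\qquad u_{(j)}=2^{-c_j}\tau .
\]

On codes, the term $\zeta_j=\max(0,2u_{(j)}-\tau)$ equals $\tau$ if $c_j=0$ and $0$ otherwise.
For a transition $\beta$ leaving state $q$, let $e_\beta$ be $u_q$ if $\beta$ has no test, $\min(u_q,\zeta_j)$ if it requires $c_j=0$, and $\min(u_q,\tau-\zeta_j)$ if it requires $c_j>0$.
On codes, $e_\beta$ is $\tau$ for the transition taken and $0$ for the others.
Let $\Delta_{\beta j}\in\{-1,0,1\}$ be the change that $\beta$ makes to $c_j$, and put
\[
\tilde u_q=\sum_{\beta\text{ entering }q}e_\beta,\qquad
\tilde u_{(j)}=\sum_\beta\min\big(e_\beta,\,2^{-\Delta_{\beta j}}u_{(j)}\big).
\]
Let $T$ keep $s$, replace $\tau$ by $\tau/4$, and replace each $u$ by $\frac14\max(0,\min(\tilde u,\tau))$.
The coordinates of $T$ are terms.
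It maps $W$ into $W$ and $X$ into $X$, and $Tw_t=w_{t+1}$.

\emph{A term that recognizes the run.}
Let $\Phi$ consist of the linear form $\tau$ and the forms $\tau+u$.
They are nonnegative on $W$.
For $\varphi\in\Phi$, $w\in W$ and $\xi\ge0$, define
\[
F_\varphi(w,\xi)=2\cdot\mathbf 1[\xi<\varphi(w)]-\mathbf 1[\xi<s(w)\varphi(w_0)]-\mathbf 1[\xi<\varphi(Tw)],
\]
and let
\[
\kappa(w,w')=u_{\mathrm{halt}}(w)+\sum_{\varphi\in\Phi}\int_0^\infty F_\varphi(w,\xi)F_\varphi(w',\xi)\,d\xi .
\]
For $a,b\ge0$ we have $\int_0^\infty\mathbf 1[\xi<a]\,\mathbf 1[\xi<b]\,d\xi=\min(a,b)$.
So each integral is an integer combination of nine minima, and $\kappa$ is given on $W\times W$ by a computable term.
The form $\tau$ alone shows that $\kappa(w_0,w_0)\ge\frac34$.

For a Borel probability measure $\mu$ on $X$, put
\[
\mathcal E(\mu)=\iint\kappa\,d\mu\,d\mu=\int u_{\mathrm{halt}}\,d\mu+\sum_{\varphi\in\Phi}\int_0^\infty\Big(\int F_\varphi(w,\xi)\,d\mu(w)\Big)^2d\xi\ \ge0 .
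\]
Write $\varphi_*\mu$ for an image measure and $\delta_a$ for a point mass.
The innermost integral is the difference between the tail functions of two measures of mass $2$ on $[0,\infty)$, and it is right-continuous in $\xi$.
So the sum over $\Phi$ vanishes if and only if these measures agree:
\begin{equation}\label{eq:fix}
2\,\varphi_*\mu=\delta_{\varphi(w_0)}+(\varphi\circ T)_*\mu\qquad\text{for all }\varphi\in\Phi .
\end{equation}
The measure $\mu^*=\sum_{t\ge0}2^{-t-1}\delta_{w_t}$ satisfies $2\mu^*=\delta_{w_0}+T_*\mu^*$, and hence~\eqref{eq:fix}.

We claim that it is the only probability measure satisfying~\eqref{eq:fix}.
Let $X_t=\{w\in X\mid\tau=4^{-t}\}$, and let $\mu_t$ be the restriction of $\mu$ to $X_t$.
For $\varphi=\tau$, equation~\eqref{eq:fix} gives $\mu(X_0)=\frac12$ and $\mu(X_{t+1})=\frac12\mu(X_t)$.
These masses add up to $1$, so $\mu=\sum_t\mu_t$.
A form $\varphi=\tau+u$ maps $X_t$ into $[4^{-t},2\cdot4^{-t}]$, and these intervals are pairwise disjoint.
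Also $T$ maps $X_t$ into $X_{t+1}$.
Restricting~\eqref{eq:fix} to each interval gives
\[
2\,\varphi_*\mu_0=\delta_{\varphi(w_0)},\qquad 2\,\varphi_*\mu_{t+1}=(\varphi\circ T)_*\mu_t .
\]
By induction on $t$, every coordinate takes its value at $w_t$ almost everywhere for $\mu_t$.
Thus $\mu=\mu^*$.

If the machine does not halt, then $\mathcal E(\mu^*)=0$.
If it halts, then $\int u_{\mathrm{halt}}\,d\mu^*>0$, so $\mathcal E(\mu)>0$ for every $\mu$.
In that case $\mathcal E$ has a positive minimum $\varepsilon$, because it is weakly continuous and the probability measures on $X$ form a weakly compact set.
Taking for $\mu$ the empirical measure of points $v_1,\dots,v_N\in X$, we get
\begin{equation}\label{eq:strict}
\sum_{a\ne b}\kappa(v_a,v_b)\ \ge\ \varepsilon N^2-N\max_{X\times X}|\kappa|\ >0
\end{equation}
for one sufficiently large $N\ge2$ and all such points.

\emph{Extension to all valuations.}
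For $y\in\R^d$, define $\hat y\in W$ by clipping $s$ to $[0,\infty)$, then $\tau$ to $[0,s]$, and then each $u$ to $[0,\tau]$.
The coordinates of $\hat y$ are terms, and $\hat y=y$ on $W$.
Compute an integer $L$ such that, on $W\times W$,
\[
|\kappa(w,w')-\kappa(v,v')|\le L\big(\|w-v\|_\infty+\|w'-v'\|_\infty\big),
\]
and set
\[
f(y,y')=\kappa(\hat y,\hat y')+2L\,|s(\hat y)-s(\hat y')|+\|y-\hat y\|_1 .
\]
On $X\times X$ we have $f=\kappa$.
So (2) holds when $Y$ has law $\mu^*$.

For (1), take $N$ as in~\eqref{eq:strict}.
Write $\hat y_a=s_av_a$ with $s_a\ge0$ and $v_a\in X$, and let $\bar s$ be the mean of the $s_a$.
Since $\|v_a\|_\infty=1$, homogeneity and the Lipschitz bound give
\[
\sum_{a\ne b}\kappa(\hat y_a,\hat y_b)\ \ge\ \bar s\sum_{a\ne b}\kappa(v_a,v_b)-2L(N-1)\sum_a|s_a-\bar s| .
\]
As $N|s_a-\bar s|\le\sum_b|s_a-s_b|$, it follows that
\[
\sum_{a\ne b}f(y_a,y_b)\ \ge\ \bar s\sum_{a\ne b}\kappa(v_a,v_b)+(N-1)\sum_a\|y_a-\hat y_a\|_1 .
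\]
If $\bar s>0$, the right side is positive by~\eqref{eq:strict}.
If $\bar s=0$, then every $\hat y_a$ is zero, and the right side is positive unless every $y_a$ is zero.
\end{proof}

\subsection{From Terms to Policies}

\begin{proof}[Proof of Theorem~\ref{th:undec}]
An agreement is a finite object that can be checked, so the problem is recursively enumerable.
For hardness, take $f$ from Lemma~\ref{lem:kernel} and $A,B\subseteq\N^d\times\N^d$ from Lemma~\ref{lem:terms}.
After scaling $f$, we have $f=\val\cdot B-\val\cdot A$.

Use resources $r_1,\dots,r_d$, which we call goods, and a coin $r_0$.
Let $A^{\mathrm{out}}$ be the menu that has, for each $(v,v')\in A$, the exchange in which $\D$ gives the goods $v$ to $x_1$ and the goods $v'$ to $x_2$.
Define $B^{\mathrm{out}}$ likewise, and let $B^{\mathrm{in}}$ be the same menu with all transfers reversed.
For a valuation, let $y_a\in\R^d$ list the weights of the transfers $\tr{\D}{r_j}{a}$, and $z_a\in\R^d$ those of $\tr{a}{r_j}{\D}$, for $j=1,\dots,d$.

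\emph{Case (b).} The rules are
\begin{align*}
\forall x_1x_2.\ \{\D\}&:\ A^{\mathrm{out}}\triangleleft\{\tr{x_1}{r_0}{\D}\},\\
\forall x_1x_2.\ \{x_1,x_2\}&:\ \{\tr{x_1}{r_0}{\D}\}\triangleleft B^{\mathrm{out}} .
\end{align*}
Suppose that the machine halts, and take $N$ from Lemma~\ref{lem:kernel}(1).
Let $P$ have one instance of each rule for every ordered pair of distinct agents in $[N]$.
The coins add the same vector to $O(P)$ and $R(P)$, so the surplus is $\sum_{a\ne b}f(y_a,y_b)$.
Hence (V1) holds, and a tight valuation $h$ has all $y_a=0$.
For such $h$ every element of $R(P)$ is maximal, so $M_h(R(P))$ is the group generated by the differences of its elements.
Since $B$ contains a translate of the cube, this group contains every transfer of a good from $\D$ to an agent in $[N]$.
It therefore contains $M_h(O(P))$.
By Theorem~\ref{th:dual}, some positive number of copies of $P$ is an agreement.

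Suppose that the machine does not halt and that $P$ is a nonempty agreement.
Counting coins shows that $P$ has the same number $t>0$ of instances of the two rules.
Give coins weight $0$, and let the $y_a$ be independent copies of $Y$.
The two anonymous agents in an instance are distinct, so the expected surplus is $t\,\E f(Y,Y')=0$.
The surplus is never negative, because $P$ is an agreement. So it is almost surely zero.
But with positive probability $y_a=w_0$ for all the finitely many agents in $P$, and then the surplus is $t\,f(w_0,w_0)>0$.
This is a contradiction.

\emph{Case (a).}
Let $o_j$ be the transfer $\tr{\D}{r_j}{x_1}$ and $\bar o_j$ its reverse.
Let $\gamma$ be the largest entry of a vector in $B$, and put $\Lambda=2\gamma+1$.
The rule is
\[
\forall x_1x_2.\ \{\D,x_1\}:\quad
A^{\mathrm{out}}+\Lambda\sum_{j=1}^d\{o_j+\bar o_j\}
\ \ \triangleleft\ \
B^{\mathrm{in}}+\Lambda\sum_{j=1}^d\{2o_j,\ o_j+\bar o_j,\ 2\bar o_j\}.
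\]
The surplus of its instance at $(a,b)$ is
\[
\val{(z_a,z_b)}B-\val{(y_a,y_b)}A+\Lambda\|y_a-z_a\|_1 .
\]
If the machine does not halt, take $z_a=y_a$ for all $a$.
Each instance then has surplus $f(y_a,y_b)$, and the same random valuations exclude every nonempty agreement.

If it halts, let $P$ have one instance for every ordered pair of distinct agents in $[N]$.
Replacing $(z_a,z_b)$ by $(y_a,y_b)$ changes the first summand by at most $\gamma(\|y_a-z_a\|_1+\|y_b-z_b\|_1)$.
So the surplus of $P$ is at least
\[
\sum_{a\ne b}f(y_a,y_b)+(N-1)\sum_a\|y_a-z_a\|_1 .
\]
This is positive unless all $y_a$ and $z_a$ are zero, in which case the surplus is zero.
For that valuation $M_h(R(P))$ is again the group generated by differences.
For every agent in $[N]$, it contains the instance of $\bar o_j$ because of the cube, and that of $o_j-\bar o_j$ because of the three-element menus.
So it contains all transfers occurring in $P$.
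Thus (V1) and (V2) hold, and Theorem~\ref{th:dual} gives a nonempty agreement.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dich}]
If no shape is open, Theorem~\ref{th:dec} applies.
Otherwise some allowed coalition contains, up to renaming, $\{\D,x_1\}$ or $\{x_1,x_2\}$.
Take the corresponding policy of Theorem~\ref{th:undec}, and enlarge its open coalition to the allowed shape with fresh named agents and variables that occur in no transfer.
This does not affect the existence of a nonempty agreement.
Such an agreement exists exactly when some rule is usable, so usability is undecidable.

Given a computable bound on the number of agents, we could treat that many anonymous agents as named ones and replace the rules by their finitely many instances.
No coalition would then be open, and Theorem~\ref{th:dec} would decide the problem.
\end{proof}

\end{document}
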